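# Minibatch Muon Has No Rest Point in LoRA: Generic Non-Convergence and Runaway of the Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon trains a low-rank adapter $W=AB$ by orthogonalizing the updates of $A$ and $B$ separately. For the smoothed full-batch flow on matrix factorization, the minimizers are stable and $\ell_2$ regularization gives global convergence. We show that neither conclusion survives minibatching. We analyze discrete-time Muon with momentum on general analytic finite-sum losses, with an arbitrarily small Gaussian component in the gradient noise.

Given any compact set of rank-$r$ adapters, for almost every sufficiently large dataset the mean update vanishes at none of them, and the iterates converge to none of them. For $r\ge2$ this persists under smoothing, $\ell_2$ regularization and weight decay. We then follow the unregularized algorithm near a nondegenerate minimizer at large batch size $b$. The product stays within $O(1/b)$ of the minimizer, while one factor diverges like $b^{-1/2}$ times the sum of the step sizes. In rank one this happens for almost every dataset, at an explicit speed. In every rank it happens on an open set of datasets when the layer is wide. The cause is that the two factors estimate different medians of the same noise.

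## 1. Introduction

Muon (Jordan et al., 2024) replaces the momentum of each weight matrix by its polar factor. Low-rank adaptation (LoRA; Hu et al., 2022) writes a weight update as $W=AB$. When the two are combined, a single matrix is driven by two separately normalized updates, and the loss places no constraint on the relative size of the factors.

Kang et al. (2026) studied this combination through a smoothed full-batch flow on $\frac12\|AB-Y\|_F^2$. They proved that almost every trajectory either converges to a global minimum or diverges in norm. They also proved that every global minimum is Lyapunov stable and that $\ell_2$ regularization excludes divergence. The flow lacks the invariant $A^\top A-BB^\top$ that bounds gradient flow, and they left both divergence and discrete time open.

We address these questions for the stochastic algorithm, with minibatches and momentum. Here the missing invariant has a concrete cost: divergence occurs, and it occurs in runs that have found the minimizer. Our contributions are the following.

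**Runaway of the Factors.** In rank one, for almost every dataset and every large batch size, a run that finds a nondegenerate minimizer keeps its product there and sends one factor to infinity. We compute the speed (Theorem 5.1). For rank-one matrix factorization this happens with high probability from the LoRA initialization (Corollary 5.2). In every rank, on an open set of datasets, all singular values of one factor run away together (Theorem 5.3).

**Generic Non-Convergence.** For every rank, batch size and momentum, the mean update generically has no zero on a given compact set of full-rank adapters. The iterates then have no limit in that set, not even a biased one (Theorem 6.1). In rank one with step sizes $k^{-1/2}$, the product itself fails to converge.

## 2. Related Works

**Muon on Factorized Models.** Besides Kang et al. (2026), Ma et al. (2026) prove linear convergence of full-batch Muon for a matrix factorization problem. Rhee et al. (2026) observe that the aligned flow conserves $(A^\top A)^{1/2}-(BB^\top)^{1/2}$ and argue that Muon finds balanced solutions. Jacobs and Burkholz (2026) show that symmetric noise makes the mean update approximately linear in a small gradient. Our effect comes from the next term, which vanishes for symmetric noise.

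**Bias of Normalized Updates.** Sign-based methods are biased under asymmetric noise (Karimireddy et al., 2019). The work closest to ours is Do et al. (2026). For a one-dimensional quadratic, they show that any limit of Muon is a zero of a mean vector field, and that the minimizer need not be such a zero. We use the matrix version of their field, and the first of these two steps. Our contribution is that factorization removes the zeros altogether and produces divergence. Other failures of Muon arise from nonsmoothness (Parshakova et al., 2026), from constant steps (Gonon et al., 2026), and on specially constructed finite sums (Huang et al., 2026).

**Motion Along Minimizers.** Gradient flow conserves $A^\top A-BB^\top$ (Du et al., 2018), and an SGD step of size $\eta$ changes it by $O(\eta^2)$. Accordingly, SGD moves along a manifold of minimizers over about $\eta^{-2}$ steps (Li et al., 2022). The motion found here is of first order in $\eta$, so square-summable steps do not stop it.

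## 3. Motivating Observation: Two Factors, Two Medians

Let $A\in\mathbb R^2$ and $B\in\mathbb R$. Each step draws $y$ uniformly from $(3,0)$, $(1,1)$, $(1,-1)$ and applies Muon without momentum to $\frac12\|AB-y\|^2$. Take $A=(a,0)^\top$ with $a>0$, and suppose $w=aB\in(1,3)$. Per unit step size, the mean updates are

$$
\dot a=\frac13\Big(1-\frac{2(w-1)}{\sqrt{1+(w-1)^2}}\Big),\qquad \dot B=-\frac13 .
$$

The factor $A$ pulls the product toward the geometric median of the data, $w=1+1/\sqrt3$. The factor $B$ pulls it toward the median of the first coordinates, $w=1$. Between these values, $A$ grows and $B$ shrinks.

A count suggests that this is typical. The mean update is unchanged by $(A,B)\mapsto(cA,B/c)$ for $c>0$, so its vanishing imposes one more equation than there are effective unknowns. For SGD, the identity $A^\top\nabla_A=\nabla_B B^\top$ between the two gradients makes one equation redundant. Separate orthogonalization destroys that identity.

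> **Key Question.** *Can two separately orthogonalized factors agree on where to stop, and where do they go if they cannot?*

## 4. Theoretical Setup

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\sigma_i$ for the $i$-th largest singular value. If $X=USV^\top$ is a compact SVD, then $\mathcal T(X)=UV^\top$. The letter $\Omega$ denotes a standard Gaussian matrix. A pair $\theta=(A,B)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ has *full rank* if $W=AB$ has rank $r$. Throughout, $r\le\min(m,n)$ and $r<\max(m,n)$.

### 4.1 Problem Setup

A *dataset* consists of real-analytic losses $\ell_1,\dots,\ell_N$ on $\mathbb R^{m\times n}$ whose gradients grow at most polynomially. Their mean is $\ell$. Matrix factorization is the case $\ell_i(W)=\frac12\|W-Y_i\|^2$.

We vary the dataset by a *tilt* $Z=(Z_1,\dots,Z_N)$, which replaces $\ell_i$ by $\ell_i+\langle Z_i,\cdot\rangle$. In matrix factorization this moves $Y_i$ to $Y_i-Z_i$. A tilt is *centered* if $\sum_iZ_i=0$, in which case $\ell$ is unchanged. "Almost every" refers to Lebesgue measure.

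The minibatch gradient is

$$
G_k(W)=\frac1b\sum_{j=1}^b\big(\nabla\ell_{\xi_{kj}}(W)+\nu\,\Omega_{kj}\big).
$$

The indices $\xi_{kj}$ are uniform, all draws are independent, and $\nu>0$ is arbitrary. Muon with momentum $\mu\in[0,1)$ starts at an index $k_0\ge1$ with zero buffers and iterates

$$
\begin{aligned}
M^A_k&=\mu M^A_{k-1}+G_k(W_k)B_k^\top, & A_{k+1}&=A_k-\eta_k\mathcal T(M^A_k),\\
M^B_k&=\mu M^B_{k-1}+A_k^\top G_k(W_k), & B_{k+1}&=B_k-\eta_k\mathcal T(M^B_k).
\end{aligned}\tag{1}
$$

Elapsed time is $t_k=\sum_{j=k_0}^{k-1}\eta_j$. Put $\Pi_\theta(X)=(\mathcal T(XB^\top),\mathcal T(A^\top X))$. The *mean field* is

$$
F(\theta)=-\mathbb E\,\Pi_\theta\big(\bar G(W)\big),\qquad \bar G(W)=\sum_{l\ge0}\mu^lG_l(W).
$$

A *nondegenerate minimizer* is a critical point $W_\star$ of $\ell$ on the manifold $\mathcal M_r$ of rank-$r$ matrices, with positive definite Hessian on $\mathcal M_r$. For matrix factorization with mean target $Y$ and $\sigma_r(Y)>\sigma_{r+1}(Y)$, the best rank-$r$ approximation of $Y$ is one.

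**Definition 4.1.** A set $\mathcal U$ of pairs *forces* a property of the run if, for every initial pair, both of the following hold.

1. Almost surely, if $\theta_k\in\mathcal U$ infinitely often, then the property holds.
2. The probability that some $\theta_k$ lies in $\mathcal U$ and the property fails tends to $0$ as $k_0\to\infty$.

Increasing $k_0$ makes the initial steps smaller. The second condition thus says that, with small steps, one visit suffices with high probability.

## 5. Runaway of the Factors

In this section $W_\star$ is a nondegenerate minimizer, and $\eta_k=\eta k^{-\alpha}$ with $\frac12<\alpha\le1$.

**Core Variables.** Let $\Xi_W=\nabla\ell_\xi(W)-\nabla\ell(W)$ be the sampling noise. Let $\Gamma_W$ be the centered Gaussian matrix with the covariance of $\Xi_W+\nu\Omega$. We omit the subscript at $W_\star$. The signal gain and the skewness scale of the momentum buffer are

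$$
s=\sqrt{\frac{b(1+\mu)}{1-\mu}},\qquad \delta=\frac{(1-\mu^2)^{3/2}}{(1-\mu^3)\sqrt b}.
$$

Constants in the statements below do not depend on $b$, $k$, $k_0$ or the initial pair.

### 5.1 Rank One: Almost Every Dataset

Write $W_\star=\sigma uv^\top$ with $\sigma>0$ and unit vectors $u,v$. Define

$$
\psi_A(y)=\mathbb E\|y+\Gamma v\|,\qquad H_A=\nabla^2\psi_A(0),\qquad f_A=-\tfrac16\,\mathbb E\,\nabla^4\psi_A(0)\big[(\Xi v)^{\otimes3}\big].
$$

Define $\psi_B,H_B,f_B$ in the same way from $\Gamma^\top u$ and $\Xi^\top u$. Both Hessians are positive definite (Appendix A.3). The disagreement between the two medians is measured by

$$
\kappa=u^\top H_A^{-1}f_A-v^\top H_B^{-1}f_B .
$$

**Theorem 5.1 (Runaway in rank one).** Let $r=1$.

(i) If $N\ge3$, then $\kappa\ne0$ for almost every centered tilt.

(ii) Suppose $\kappa>0$, and let $c_\star=\kappa/(u^\top H_A^{-1}u)$. There are $\rho>0$ and $b_0$ such that, for $b\ge b_0$, the set $\{\|AB-W_\star\|\le\rho\}$ forces

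$$
\|W_k-W_\star\|=O(1/b),\qquad \|A_k\|=\big(c_\star\delta+O(\delta^2)\big)\,t_k\qquad\text{for all large }k .
$$

If $\kappa<0$, the same holds for $\|B_k\|$, with $c_\star=|\kappa|/(v^\top H_B^{-1}v)$.

**Corollary 5.2 (LoRA initialization).** Consider matrix factorization with $r=1$, mean target $Y=\sigma uv^\top$ and $\kappa\ne0$. Start from $A=0$ and any $B$ with $Bv\neq0$. For every $\varepsilon>0$, if $b$ is large enough and then $k_0$ is large enough, the runaway of Theorem 5.1 occurs with probability at least $1-\varepsilon$.

### 5.2 General Rank: Uniform Runaway

**Theorem 5.3 (Runaway in every rank).** For each $r$ and $\varepsilon\in(0,1)$ there is $n_0$ with the following property. Let $m,n\ge n_0$ and $N\ge2mn+4n$, and let $\mathcal K$ be a compact set of factorizations of $W_\star$. Then there are a nonempty open set $\mathcal Z$ of centered tilts, a neighborhood $\mathcal U$ of $\mathcal K$, and constants $c_\star,b_0>0$ such that, for $Z\in\mathcal Z$ and $b\ge b_0$, the set $\mathcal U$ forces

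$$
\|W_k-W_\star\|=O(1/b),\qquad
\Big|\frac{\sigma_i(A_k)}{c_\star\delta t_k\,\sigma_i(W_\star)}-1\Big|\le\varepsilon,\qquad
\big|c_\star\delta t_k\,\sigma_i(B_k)-1\big|\le\varepsilon
$$

for all $i\le r$ and all large $k$.

The datasets in $\mathcal Z$ contain two groups of samples. One group prefers a slightly weaker update than the other and has noisier gradients.

### 5.3 Averaging Without Bounded Iterates

The usual ODE method (Benaïm, 1999) assumes bounded iterates or a globally Lipschitz field, and neither is available here. We use scale invariance instead. For a small $\rho_1<\sigma_r(W_\star)$ and any $\chi\ge1$, define the unbounded region

$$
\mathcal R=\{\theta:\ \|AB-W_\star\|\le\rho_1,\ \ \sigma_1(B)\le\chi\,\sigma_r(B)\}.
$$

On $\mathcal R$ set $a=1/\|B\|_2$, $\hat A=A/a$ and $\hat B=aB$. The pairs $(\hat A,\hat B)$ range over a compact set of full-rank pairs, and $F(\theta)=F(\hat A,\hat B)$.

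Call a Lipschitz curve *admissible* if $\|\dot A\|_2,\|\dot B\|_2\le1$, and $\|\dot\theta-F(\theta)\|\le\delta^2$ at almost every time at which $\theta\in\mathcal R$.

**Lemma 5.4 (Averaging).** Fix $b$ and the initial pair. Almost surely there are $k_1$ and $\epsilon_k\to0$, independent of $k_0$, with the following property. For each $k_0$ there is a curve $\theta(t)$, admissible for $t\ge t_{\max(k_0,k_1)}$, such that $(1+t_k)\|\theta(t_k)-\theta_k\|\le\epsilon_k$.

Let $d=\|W-W_\star\|$, and let $g$ be the projection of $\nabla\ell(W)$ onto the tangent space of $\mathcal M_r$ at $W$. Nondegeneracy gives $\|g\|\asymp d$. Put

$$
h_\theta(X)=\mathbb E\,\Pi_\theta(X+\Gamma_W),\qquad f_\theta=-\tfrac16\,\mathbb E\,D^3h_\theta(0)[\Xi_W^{\otimes3}].
$$

**Lemma 5.5 (Expansion).** On $\mathcal R$ we have $F(\theta)=-h_\theta(sg)+O(\delta)$. Where $d=O(1/b)$,

$$
F(\theta)=-s\,Dh_\theta(0)[g]+\delta f_\theta+O(\delta^2).\tag{2}
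$$

**Lemma 5.6 (The product is trapped).** There are a Lipschitz function $V(W)\asymp d^2$ and constants $c,C,C_1>0$ such that the following holds for large $b$. Along an admissible curve in $\mathcal R$, at almost every time with $V\ge C_1b^{-2}$,

$$
\frac{\mathrm d}{\mathrm dt}\sqrt V\le-c\min(a,a^{-1})\min(1,sd),\qquad \|\dot\theta\|\le C\min(1,sd).
$$

We call $\{V\le C_1b^{-2}\}$ the *tube*. The constants in Lemmas 5.5 and 5.6 are uniform over bounded sets of centered tilts. Inside the tube, a linear combination of the two blocks of (2) cancels $g$ and leaves only the skewness term. Appendix A proves the lemmas, and Appendix B proves the theorems.

**Implication.** The excess loss is $O(b^{-2})$, so it gives no sign that a factor is diverging. Multiplying $\Xi$ and $\nu$ by a common positive constant leaves $c_\star$ in Theorem 5.1 unchanged, so weaker noise does not slow the runaway. For $\alpha<1$, the effective step on the product is $\eta_k\|\theta_k\|\asymp k^{1-2\alpha}$. This stops decaying at $\alpha=\frac12$, where Theorem 6.1(iii) shows that the product fails to converge.

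## 6. Non-Convergence Analysis

We now allow any batch size and the usual remedies. In (1), replace $\mathcal T$ by $\mathcal T_\beta(X)=(XX^\top+\beta I)^{-1/2}X$, with $\mathcal T_0=\mathcal T$. Add $\lambda\theta_k$ to the gradient, and add the weight decay term $-\eta_k\lambda'\theta_k$ to the update. Here $\beta,\lambda,\lambda'\ge0$. With $\bar\lambda=\lambda/(1-\mu)$, the mean field becomes

$$
F(\theta)=-\mathbb E\,\Pi_\theta(\bar G(W))-\lambda'\theta,\qquad
\Pi_\theta(X)=\big(\mathcal T_\beta(XB^\top+\bar\lambda A),\ \mathcal T_\beta(A^\top X+\bar\lambda B)\big).
$$

The step sizes may be any positive nonincreasing sequence with infinite sum.

**Theorem 6.1 (No rest point).** Assume that $r\ge2$ or that $\beta=\lambda=\lambda'=0$. Let $\mathcal K$ be a compact set of full-rank pairs, and let $R>0$. There is $N_0$, depending only on $\mathcal K,R,b,\mu,\nu,\beta,\lambda$, with the following property. Take any dataset with $N\ge N_0$ and $\|\nabla\ell_i(AB)\|\le R$ on $\mathcal K$. For almost every tilt with $\max_i\|Z_i\|<R$:

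(i) $F$ has no zero in $\mathcal K$.

(ii) For every initial pair, almost surely $\theta_k$ does not converge to a point of $\mathcal K$.

(iii) Let $r=1$ and $\eta_k\to0$. Almost surely, if $W_k$ converges to the product of a pair in $\mathcal K$, then $\theta_k/t_k$ has a nonzero limit and $\eta_kt_k\to0$. In particular, for $\eta_k=\eta k^{-\alpha}$ with $0<\alpha\le\frac12$, the product almost surely has no such limit.

*Proof sketch.* Zeros of $F$ are never isolated, because they can be rotated when $r\ge2$ and rescaled when $\beta=\lambda=\lambda'=0$. On the other hand, changing the data moves $F(\theta)$ in every direction, so Sard's theorem makes the zeros isolated for almost every dataset. Hence there are none. Appendix C gives the proof.

**Remark 6.2.** Both the factorization and the orthogonalization are needed. For SGD, every critical point is a zero of the mean update. For Muon applied directly to $W$ with losses $\frac12\|W-Y_i\|^2$, the mean field is $-\nabla_W\mathbb E\|W-\bar Y\|_*$ for a random matrix $\bar Y$. This potential is coercive, so a zero always exists.

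## 7. Conclusion

Under skewed gradient noise, the two factors of a Muon-trained adapter seek different products. Generically they have no common rest point, and their disagreement can drive one factor to infinity while the loss stays nearly optimal.

Several questions remain. For $r\ge2$ we prove non-convergence generically, but divergence only on an open set of datasets. The runaway theorems require large batches and decaying steps, and all our results use the Gaussian component of the noise. We have not analyzed Newton–Schulz approximations or measured the effect in language models.

# Supplementary Materials

## A. Averaging and Trapping

### A.1 Proof of Lemma 5.4

Fix $0<\gamma<\alpha-\frac12$ and put $p=p(k)=\lceil k^\gamma\rceil$. Starting at $k_0$, cut the indices into consecutive blocks $[k,k+p^2)$. Let $\theta(t)$ interpolate linearly between the points $(t_k,\theta_k)$ at the starts of the blocks.

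Each update direction has spectral norm at most one. This gives the speed bounds and $\|\theta_k\|\le C(1+t_k)$. Also $t_k\le Ck^{1-\alpha}\log(k+1)$ uniformly in $k_0$. Hence, for some $c>0$,

$$
(1+t)\,\|\theta_i-\theta(t)\|\le Ck^{-c}\tag{3}
$$

for all indices $i$ and times $t$ in the block starting at $k$. It remains to prove admissibility. We treat $A$, and the argument for $B$ is the same.

Suppose $\theta(t)\in\mathcal R$, and evaluate $W,a,\hat B$ at time $t$. Both $a$ and $1/a$ are $O(1+t)$. By (3), $W_i-W$ and $aB_i-\hat B$ are $O(k^{-c})$ throughout the block.

Almost surely $\|\Omega_{ij}\|=O(\log(i+1))$. By polynomial growth, the terms of $aM_i^A$ that are at least $p$ steps old total at most $\mu^pk^{O(1)}$. Therefore, for $k+p\le i<k+p^2$,

$$
aM_i^A=X_i+o(1),\qquad X_i=\sum_{l<p}\mu^lG_{i-l}(W)\hat B^\top,
$$

uniformly in $k_0$ and $t$.

Let $\varphi$ be bounded and Lipschitz, and first fix $(W,\hat B)$. The indices $i$ split into $p$ residue classes, each containing $p-1$ independent matrices $X_i$. By Hoeffding's inequality, the average of $\varphi(X_i)$ deviates from its mean by more than $\epsilon$ with probability at most $2pe^{-c\epsilon^2(p-1)}$.

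Take a union bound over a $k^{-1}$-net of the compact set of pairs $(W,\hat B)$, and apply Borel–Cantelli over all $k$. The $X_i$ are $O(\log k)$-Lipschitz in these parameters. So, almost surely, the average of $\varphi(aM_i^A)$ equals $\mathbb E\varphi(\bar G(W)\hat B^\top)+o(1)$, uniformly.

To pass from $\varphi$ to $\mathcal T$, use

$$
\|\mathcal T(X)-\mathcal T_\beta(X)\|_2\le1-\frac{\sigma_r(X)}{\sqrt{\sigma_r(X)^2+\beta}} .
$$

Both $\mathcal T_\beta$ and the right side are bounded and Lipschitz. As $\beta\to0$, the expectation of the right side at $\bar G(W)\hat B^\top$ tends to zero uniformly, because these matrices are tight and have uniformly bounded densities.

Finally, $\mathcal T(aM)=\mathcal T(M)$, the first $p$ indices form a vanishing fraction of the block, and $\eta_i/\eta_k\to1$ on the block. Thus $\dot\theta-F(\theta)=o(1)$ on $\mathcal R$, which is eventually below $\delta^2$. ∎

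### A.2 Proof of Lemma 5.5

The map $\Pi_\theta$ ignores positive scalars, and in law

$$
\sqrt{b(1-\mu^2)}\,\bar G(W)=s\nabla\ell(W)+\nu\Omega+\sum_qw_q\Xi_q .
$$

Here the $\Xi_q$ are independent copies of $\Xi_W$, and each weight $\mu^l\sqrt{(1-\mu^2)/b}$ occurs $b$ times. So $\sum w_q^2=1$, $\sum w_q^3=\delta$ and $\sum w_q^4=O(\delta^2)$. We may replace $\nabla\ell(W)$ by $g$, since their difference $X$ satisfies $XB^\top=0$ and $A^\top X=0$.

The function $\varphi(X)=\mathbb E\Pi_\theta(X+\nu\Omega)$ has derivatives of each order bounded uniformly in $X$ and $\theta$. Following Lindeberg's method, replace the $\Xi_q$ one at a time by Gaussians with the same covariance. By Taylor's theorem, the $q$-th replacement subtracts

$$
\tfrac16w_q^3\,\mathbb E\,D^3\varphi(sg+S_q)[\Xi_q^{\otimes3}]+O(w_q^4)
$$

from the expectation of $\varphi$, where $S_q$ is the sum of the other terms. The same replacement applied to $D^3\varphi$ gives $\mathbb ED^3\varphi(sg+S_q)=D^3h_\theta(sg)+O(\delta)$. Summing over $q$,

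$$
F(\theta)=-h_\theta(sg)-\tfrac\delta6\,\mathbb E\,D^3h_\theta(sg)[\Xi_W^{\otimes3}]+O(\delta^2).
$$

This proves the first claim. If $d=O(1/b)$, then $sg=O(\delta)$, and expanding the odd function $h_\theta$ at zero gives (2). ∎

### A.3 Proof of Lemma 5.6

**Descent of each factor.** The function $\psi(X)=\mathbb E\|X+\Gamma_W\hat B^\top\|_*$ is smooth, even and convex. Its Hessian is positive definite. Indeed, on every line the second derivative of the nuclear norm is a nonzero positive measure, and the Gaussian density is positive. By compactness and monotonicity along rays,

$$
\langle X,\nabla\psi(X)\rangle\ge c\|X\|\min(1,\|X\|),\qquad\|\nabla\psi(X)\|\le C\min(1,\|X\|).
$$

The first block of $h_\theta(sg)$ is $\nabla\psi(sg\hat B^\top)$, and the second block is analogous. Put $g_A=\|g\hat B^\top\|$, $g_B=\|\hat A^\top g\|$ and $\omega(x)=\min(1,sx)$. Then $g_A+g_B\asymp d$, and Lemma 5.5 gives

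$$
\begin{aligned}
\langle\nabla\ell,\dot AB\rangle&\le a^{-1}g_A\big(-c\,\omega(g_A)+C\delta\big),\\
\langle\nabla\ell,A\dot B\rangle&\le a\,g_B\big(-c\,\omega(g_B)+C\delta\big),\\
\|\dot\theta\|&\le C\big(\omega(d)+\delta\big).
\end{aligned}\tag{4}
$$

**The function $V$.** Let $\mathcal E=\ell-\ell(W_\star)$. Let $U$ and $U_\perp$ be orthonormal bases of the column space of $W_\star$ and of its complement. Parametrize $\mathcal M_r$ near $W_\star$ by

$$
W=(U+U_\perp x)(U^\top W_\star+y).
$$

Then $\mathcal E$ is strongly convex in $(x,y)$ near zero. Let $y(x)$ be its local minimizer in $y$, and put $\mathcal E_{\rm col}(W)=\mathcal E(x,y(x))$. This function depends only on the column space of $W$.

We have $\|y-y(x)\|\asymp\|\partial_y\mathcal E\|\asymp g_B$, and the differential of $\mathcal E_{\rm col}$ at $(x,y)$ equals that of $\mathcal E$ at $(x,y(x))$. Consequently

$$
\mathcal E-\mathcal E_{\rm col}\asymp g_B^2,\qquad\|D(\mathcal E-\mathcal E_{\rm col})\|\le Cg_B .\tag{5}
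$$

Transposing gives a function $\mathcal E_{\rm row}$ of the row space, which satisfies (5) with $g_A$ in place of $g_B$. For a small constant $\epsilon>0$, define

$$
V=\max\{\mathcal E_{\rm col},\ \mathcal E_{\rm row},\ (1-\epsilon)\mathcal E\}\asymp d^2 .
$$

**Decrease of $V$.** Assume $\omega(d)\ge C_2\delta$, where $C_2\ge1$ is chosen large after $\epsilon$. At almost every time, $\dot V$ is the derivative of a function attaining the maximum.

1. Suppose $V=\mathcal E_{\rm col}$. Then (5) gives $g_B\le C\sqrt\epsilon\,d$, so $g_A\asymp d$. The motion $A\dot B$ does not change $\mathcal E_{\rm col}$. By (4) and (5),
$$\dot V\le\langle\nabla\ell,\dot AB\rangle+C\sqrt\epsilon\,d\,\|\dot A\|/a\le-c\,d\,\omega(d)/a .$$
2. Suppose $V=\mathcal E_{\rm row}$. The symmetric argument gives $\dot V\le-c\,a\,d\,\omega(d)$.
3. Suppose $V=(1-\epsilon)\mathcal E$. Then $g_A,g_B\ge c\sqrt\epsilon\,d$, and (4) gives $\dot V\le-c_\epsilon(a+a^{-1})\,d\,\omega(d)$.

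Since $\delta/s\asymp1/b$, the assumption $\omega(d)\ge C_2\delta$ holds whenever $b$ is large and $V\ge C_1b^{-2}$, for a suitable $C_1$. The speed bound then follows from (4). ∎

## B. Runaway of the Factors

By Lemma 5.4, it suffices to prove the conclusions for admissible curves that start in a slight enlargement of the forcing set. The bound $(1+t_k)\|\theta(t_k)-\theta_k\|\to0$ transfers them to the iterates. Both parts of Definition 4.1 then follow, because $k_1$ is almost surely finite and does not depend on $k_0$.

### B.1 Proof of Theorem 5.1

**(ii).** Take $\chi=1$. Choose $\rho$ so that the maximum of $V$ on $\{d\le2\rho\}$ is less than its minimum on $\{d=\rho_1\}$. By Lemma 5.6, an admissible curve starting in $\{d\le2\rho\}$ never leaves $\mathcal R$. Bounded speed gives $\min(a,1/a)\ge c/(1+t)$, which is not integrable. So the curve enters the tube in finite time and stays there.

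In the tube, after changing the signs of both $u$ and $v$ if necessary, $A/\|A\|=u+O(1/b)$ and $B^\top/\|B\|=v+O(1/b)$. The coefficients of (2) depend smoothly on $W$ and on these unit vectors. Hence

$$
\dot A=-sH_A\,gv+\delta f_A+O(\delta^2),\qquad
\dot B^\top=-sH_B\,g^\top u+\delta f_B+O(\delta^2).
$$

Let $I=u^\top H_A^{-1}A-v^\top H_B^{-1}B^\top$. The two terms $s\,u^\top gv$ cancel in its derivative, leaving

$$
\dot I=\delta\kappa+O(\delta^2).
$$

On the other hand,

$$
I=\big(u^\top H_A^{-1}u+O(1/b)\big)\|A\|-\big(v^\top H_B^{-1}v+O(1/b)\big)\|B\|,
$$

and $\|A\|\|B\|$ is bounded. If $\kappa>0$ and $b$ is large, then $\|A\|\to\infty$ and $\|B\|\to0$, and the stated rate follows. The case $\kappa<0$ is symmetric.

**(i).** As the centered tilt varies, the $N$ values of $\Xi$ range over all tuples with sum zero. The number $\kappa$ is an analytic function of this tuple, because the covariance of $\Gamma$ is always positive definite. It suffices to show that this function is not identically zero.

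For $\Gamma=\nu\Omega$, the series for the mean of a noncentral chi variable gives

$$
\nabla\psi_A(y)=c\,y\Big(1-\frac{\|y\|^2}{2(m+2)\nu^2}+O(\|y\|^4)\Big),\qquad c>0 .
$$

Replacing $\Xi$ by $\epsilon\Xi$ therefore gives $\kappa=\frac{\epsilon^3}{2\nu^2}\,\mathbb E\,p(\Xi)+O(\epsilon^5)$, where

$$
p(X)=(u^\top Xv)\Big(\frac{\|Xv\|^2}{m+2}-\frac{\|X^\top u\|^2}{n+2}\Big).
$$

This cubic form is nonzero because $\max(m,n)>1$. For the tuple $(2X,-X,-X,0,\dots,0)$ we have $\mathbb E\,p(\Xi)=6p(X)/N$, which is nonzero for a suitable $X$. ∎

### B.2 Proof of Corollary 5.2

By Theorem 5.1, it suffices to show that $\{d\le\rho\}$ is visited with high probability. Let $L(\theta)=\frac12\|AB-Y\|^2$ and $\Delta_k=(1-\mu)(M^A_k,M^B_k)-\nabla L(\theta_k)$.

On a time interval $[0,T]$ the iterates are bounded. For vectors, $\langle x,\mathcal T(x+z)\rangle\ge\|x\|-2\|z\|$. Hence

$$
L(\theta_{k+1})\le L(\theta_k)-\eta_k\|\nabla L(\theta_k)\|+4\eta_k\|\Delta_k\|+C_T\eta_k^2 .\tag{6}
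$$

Unrolling the buffers gives $\mathbb E\|\Delta_k\|\le C_T(b^{-1/2}+\eta_{k_0}+\mu^{k-k_0})$. So the sum of the last two terms of (6) over $[0,T]$ tends to zero in probability as $b,k_0\to\infty$.

Initially $L=\sigma^2/2$ and $\|\nabla L\|=\sigma|Bv|>0$. By bounded speed, there are $T_1,c>0$, independent of $T$, such that $L\le\sigma^2/2-c$ on $[T_1,T]$ whenever the summed error is small.

The set $\{W\in\mathcal M_1:\rho^2/2\le L\le\sigma^2/2-c\}$ is compact. The tangent gradient $g$ does not vanish on it, since $Y$ is the only critical point on $\mathcal M_1$. On this set,

$$
\|\nabla L\|\ge c'\min(\|A\|,\|B\|)\ge c''/(1+t),
$$

with $c''$ independent of $T$. Choose $T$ so that $\int_{T_1}^Tc''(1+t)^{-1}\mathrm dt>\sigma^2$. If the summed error is small and $\{d\le\rho\}$ is not visited by time $T$, then (6) makes $L$ negative, which is impossible. ∎

### B.3 Two Gaussian Integrals

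**Lemma B.1.** Let $\Omega$ be $m\times r$, and let $D$ be a positive diagonal $r\times r$ matrix. Put

$$
\phi_i=\mathbb E\big[\Omega_{1i}\mathcal T(\Omega D)_{1i}\big],\qquad
\zeta_i=-\mathbb E\big[\Omega_{1i}\mathcal T(\Omega D)_{1i}\,(\|\Omega_{2\cdot}\|^2-r)\big],
$$

where $\Omega_{2\cdot}$ is the second row. As $m\to\infty$ with $r$ fixed, $m^{1/2}\phi_i\to1$ and $m^{3/2}\zeta_i\to1$, uniformly in $D$.

*Proof.* Write $\Omega=OS$ with $S=(\Omega^\top\Omega)^{1/2}$. The matrix $O$ is uniform among matrices with orthonormal columns and is independent of $S$. Moreover $\mathcal T(\Omega D)=O\Theta$, where $\Theta=\mathcal T(SD)$.

The Haar moments are $\mathbb EO_{1i}O_{1j}=\delta_{ij}/m$ and

$$
\mathbb E\,O_{1i}O_{1j}O_{2k}O_{2l}=\frac{(m+1)\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}}{m(m-1)(m+2)},
$$

with Kronecker symbols on the right. Since $(S\Theta)_{ii}$ is homogeneous of degree one in $\Omega$, we also have $\mathbb E[\|\Omega\|^2(S\Theta)_{ii}]=(mr+1)\mathbb E(S\Theta)_{ii}$. Together these give

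$$
\phi_i=\frac{\mathbb E(S\Theta)_{ii}}m,\qquad
\zeta_i=\frac{2\,\mathbb E(S^3\Theta)_{ii}-(m+2r+1)\,\mathbb E(S\Theta)_{ii}}{m(m-1)(m+2)} .
$$

Now $\bar S=S/\sqrt m\to I$ in every $L^p$, and $\Theta$ is orthogonal. So it suffices to show that $\Theta\to I$ in probability, uniformly in $D$. We use a relative perturbation argument in the style of Li (1997).

Write $\bar SD=\Theta H$ with $H$ positive definite. Then $H=D\bar S\Theta$, and

$$
(\Theta-I)H+D(\Theta-I)=(I-\bar S^{-1})\Theta H+D(I-\bar S)\Theta .
$$

Use an eigenbasis of $D$ on the left and of $H$ on the right. Each entry of $\Theta-I$ is then a convex combination of the corresponding entries of $(I-\bar S^{-1})\Theta$ and $(I-\bar S)\Theta$. Thus $\|\Theta-I\|\le\|I-\bar S^{-1}\|+\|I-\bar S\|$. ∎

### B.4 Proof of Theorem 5.3

Put $\epsilon=\varepsilon/20$. Choose $n_0>r$ so that both normalized quantities in Lemma B.1 are within $\epsilon$ of one in all dimensions at least $n_0$.

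**Step 1: A reference dataset.** Let $u_\perp$ be a unit vector orthogonal to the columns of $W_\star$. Choose a centered tilt for which the $N$ values of $\Xi$ are:

- the $2n$ matrices $W_\star\pm u_\perp e_j^\top$;
- $2n$ copies of $-W_\star$;
- matrices $\pm E_1,\dots,\pm E_{mn}$;
- zero for all remaining samples.

Choose the $E_j$ so that $\Gamma$ has covariance $\varsigma^2I$ for some $\varsigma>0$. This is possible because every positive semidefinite form on $\mathbb R^{mn}$ is a sum of $mn$ squares.

In the third moment, the cubes of $W_\star$ cancel, as do the terms that are odd in a sign. So at any factorization $\theta$ of $W_\star$,

$$
f_\theta=-\frac1N\sum_{j=1}^nD^3h_\theta(0)\big[W_\star,\ u_\perp e_j^\top,\ u_\perp e_j^\top\big].
$$

The second block of $f_\theta$ vanishes because $A^\top u_\perp=0$.

Let $B=ODV_B^\top$ be any compact SVD. The first block of $h_\theta(X)$ is $\mathbb E\,\mathcal T\big((XV_B/\varsigma+\Omega)D\big)O^\top$. By Gaussian integration by parts, differentiating at zero in the direction $X$ multiplies the integrand by $\langle XV_B,\Omega\rangle/\varsigma$. For $X=W_\star$, the summed second derivatives above multiply it further by $(\|u_\perp^\top\Omega\|^2-r)/\varsigma^2$.

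Rotate so that $u_\perp=e_2$. Sign changes of the rows and columns of $\Omega$ eliminate every term except those in Lemma B.1. Treating the second block by transposition, we obtain

$$
Dh_\theta(0)[X]=(X\Psi,\ \Phi X),\qquad f_\theta=(AJ,\ 0),\tag{7}
$$

for matrices $\Psi,\Phi,J$ that satisfy

$$
Q:=B\Psi=\varsigma^{-1}\,OD\,\mathrm{Diag}(\phi_i)\,O^\top,\qquad
J=\frac{OD\,\mathrm{Diag}(\zeta_i)\,O^\top}{N\varsigma^3},\qquad
P:=\Phi A\succeq\frac{\sigma_r(A)}{2\varsigma\sqrt n}\,I .
$$

Here $P$ is symmetric. Set $c_\star=m^{-3/2}/(N\varsigma^3)$ and $C_0=4\sqrt{n/m}/\sigma_r(W_\star)$.

**Step 2: Entering the tube.** Write $x_i=1/\sigma_i(B)$, so that $a=x_1\le\dots\le x_r$. Take a compact neighborhood $\mathcal K'$ of $\mathcal K$ consisting of full-rank pairs. On it, $a\ge a_0$ and $x_r/x_1\le\chi_0$ for some constants $a_0,\chi_0$. Put

$$
C_3=1+C_0a_0^{-2},\qquad\chi_1=\max(\chi_0,3C_3),\qquad\chi=2\chi_1 .
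$$

Consider tilts in a bounded neighborhood of the reference tilt. In $\mathcal K'\cap\mathcal R$ and outside the tube, Lemma 5.6 bounds the length of the curve by a constant times the decrease of $\sqrt V$. Hence an admissible curve starting close enough to $\mathcal K$ reaches the tube in finite time without leaving $\mathcal K'$. This determines $\mathcal U$.

**Step 3: One epoch.** Suppose the curve is in the tube at time $t_0$, with $a\ge a_0$ and $x_r/x_1\le\chi_1$. Freeze this value of $a$, and put

$$
\tau=\delta(t-t_0)/a,\qquad\hat A=A/a,\qquad\hat B=aB,\qquad y=sg/\delta .
$$

The matrix $y$ is bounded. With primes denoting derivatives in $\tau$, equation (2) reads

$$
(\hat A',\ a^{-2}\hat B')=-Dh_\theta(0)[y]+f_\theta+O(\delta).\tag{8}
$$

Thus $\hat A'$ is bounded, and $\hat B=\hat A^\dagger W$. So there is a constant $\tau_0\in(0,1/c_\star]$ such that, for large $b$, we have $x_r/x_1<\chi$ for $\tau\le\tau_0$. The curve therefore stays in $\mathcal R$ and in the tube throughout this *epoch*.

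We claim that, if the tilt is close enough to the reference and $b$ is large enough, then every epoch satisfies

$$
\frac{(1-\epsilon)\tau}{1+C_0a^{-2}}-\frac{\epsilon\tau_0}{C_3}
\ \le\ \frac{x_i(t)-x_i(t_0)}{c_\star a}\ \le\ (1+\epsilon)\tau+\frac{\epsilon\tau_0}{C_3}\tag{9}
$$

for all $i$ and all $0\le\tau\le\tau_0$.

Suppose not. Take violating epochs with $b\to\infty$ and with tilts tending to the reference. Along a subsequence, $a^{-2}\to\vartheta\in[0,a_0^{-2}]$, the curves $\hat A$ converge uniformly, and $y$ converges weakly in $L^2$. Since $W\to W_\star$, the curves $\hat B$ converge uniformly to $\hat A^\dagger W_\star$. The coefficients in (8) also converge uniformly. By (7), the limit satisfies

$$
\hat A'=-y\Psi+\hat AJ,\qquad\vartheta\hat B'=-\Phi y,
$$

with all matrices evaluated at $(\hat A,\hat B)$.

In the limit $\hat A\hat B=W_\star$, so $\hat A'=\hat AK$ and $\hat B'=-K\hat B$ for some $r\times r$ matrix $K$. Forming $\Phi\hat A'-\vartheta\hat B'\Psi$ eliminates $y$ and gives

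$$
PK+\vartheta KQ=PJ .\tag{10}
$$

For almost every $\tau$, there is a unit left singular vector $w$ for $\sigma_i=\sigma_i(\hat B)$ such that $\sigma_i'=-\sigma_i\,w^\top Kw$. By Step 1, $Qw=qw$ with $q=\sigma_i\phi_i/\varsigma$, and $Jw=\sigma_i\zeta_iw/(N\varsigma^3)$. Applying (10) to $w$ gives

$$
\Big(\frac1{\sigma_i}\Big)'=\frac{\zeta_i}{N\varsigma^3}\;w^\top(P+\vartheta qI)^{-1}Pw>0 .
$$

Hence $\|\hat B\|_2\le1$ throughout the epoch, and so $\sigma_r(\hat A)\ge\sigma_r(W_\star)$. It follows that $qI\preceq C_0P$, and therefore

$$
\frac{(1-\epsilon)c_\star}{1+C_0\vartheta}\le\Big(\frac1{\sigma_i}\Big)'\le(1+\epsilon)c_\star .
$$

Integrating, and using uniform convergence, contradicts the violation of (9).

**Step 4: All epochs.** By (9), over a full epoch each $x_i$ increases by between $\frac1{2C_3}c_\star a\tau_0$ and $\frac32c_\star a\tau_0$. The ratio of these bounds is $3C_3\le\chi_1$. So the hypotheses of Step 3 hold again at the end of the epoch.

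The epochs therefore continue forever, and $a$ grows geometrically. Summing (9), and using $a^{-2}\to0$ and $c_\star\tau_0\le1$, gives

$$
\Big|\frac{x_i(t)}{c_\star\delta t}-1\Big|\le5\epsilon\qquad\text{for all large }t .
$$

This proves the claim for $B$. Since $A=WB^\dagger$, we have $x_1\sigma_i(W)\le\sigma_i(A)\le x_r\sigma_i(W)$. Together with $d=O(1/b)$, this proves the claim for $A$. ∎

## C. Generic Absence of Rest Points

We use three standard facts about analytic sets (Chirka, 1989; Bierstone and Milman, 1988).

- A compact complex-analytic subset of an open set in $\mathbb C^p$ is finite.
- Suppose a point is isolated in the intersection of a complex-analytic set with a $p$-dimensional affine subspace. Then the set has codimension at least $p$ there, and so do its real points within the real space.
- If a real-analytic set is mapped analytically to a manifold, its dimension is at most the dimension of that manifold plus the largest dimension of a fiber.

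Put $X_i=\nabla\ell_i(W)+Z_i$. In law, $\bar G(W)=\sum_qw_qX_{\xi_q}+\nu'\Omega$, where $\nu'>0$ and each weight $\mu^l/b$ occurs $b$ times. For a full-rank pair $\theta$ and a unit vector $\Lambda=(\Lambda_A,\Lambda_B)$, put

$$
\varphi(z)=\mathbb E\,\langle\Lambda,\Pi_\theta(z+\nu'\Omega)\rangle .
$$

Each block is the integral of a fixed bounded function against a nondegenerate Gaussian density. So $\varphi$ is entire in $z$, jointly analytic in $(\theta,\Lambda,z)$, and bounded and Lipschitz for real $z$.

For a compactly supported law $\pi$, define the entire function

$$
H_\pi(z)=\sum_q\mathbb E\big[\varphi(S_q+w_qz)-\varphi(S_q)\big],\qquad S_q=\sum_{q'\ne q}w_{q'}X'_{q'},
$$

where the $X'_{q'}$ are independent with law $\pi$. If $\pi_X$ is the empirical law of $X_1,\dots,X_N$, then differentiation gives

$$
\partial_{X_i}\langle\Lambda,F\rangle=-\tfrac1N\nabla H_{\pi_X}(X_i).\tag{11}
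$$

### C.1 The Two Updates Satisfy No Linear Identity

**Lemma C.1.** For every real compactly supported $\pi$, the function $H_\pi$ is not constant.

*Proof.* Let $z$ be such that $zB^\top$ and $A^\top z$ have rank $r$. As $t\to\pm\infty$, we have $\varphi(S+tz)\to\pm\varphi_\infty(z)$, uniformly for bounded $S$, where

$$
\varphi_\infty(z)=\langle\Lambda_A,\mathcal T(zB^\top)\rangle+\langle\Lambda_B,\mathcal T(A^\top z)\rangle .
$$

Let $j(t)$ be the number of $q$ with $tw_q\ge1$. Then

$$
H_\pi(tz)-H_\pi(-tz)=2j(t)\big(\varphi_\infty(z)+o(1)\big)\qquad(t\to\infty).
$$

For $\mu=0$ this is immediate. For $\mu>0$ we have $j(t)\to\infty$, while for each fixed $t_0$ the terms with $tw_q\le t_0$ contribute $O(1)$. So if $H_\pi$ is constant, then $\varphi_\infty(z)=0$ for all such $z$.

By transposition we may assume $m>r$. Let $U$ be any orthonormal basis of the column space of $A$. Let $x$ be a unit vector orthogonal to that space, and let $w\in\mathbb R^r$ be a unit vector. For $|\gamma|<\pi/2$, take

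$$
z=(U+\tan\gamma\;xw^\top)(BB^\top)^{-1}B .
$$

Then $A^\top z$ has rank $r$ and does not depend on $\gamma$, whereas

$$
\mathcal T(zB^\top)=U+(\cos\gamma-1)\,Uww^\top+\sin\gamma\;xw^\top .
$$

So $\Lambda_A$ is orthogonal to $Uww^\top$ and to $xw^\top$. As $U,x,w$ vary, these matrices span $\mathbb R^{m\times r}$, and hence $\Lambda_A=0$. Then $\Lambda_B$ is orthogonal to every matrix with orthonormal rows, so $\Lambda_B=0$. This contradicts $\|\Lambda\|=1$. ∎

**Lemma C.2.** Let $\mathcal K'$ be a compact set of full-rank pairs, and let $p\ge1$. For all large $N$, all $\theta\in\mathcal K'$ and all unit $\Lambda$, the set of real tuples $X$ with $\max_i\|X_i\|\le3R$ at which (11) vanishes for every $i$ has codimension at least $p$.

*Proof.* Otherwise, take a sequence $N\to\infty$ with points $(\theta,\Lambda,X)$ at which the local codimension is less than $p$. Pass to a subsequence along which $\theta$ and $\Lambda$ converge, $\pi_X$ converges weakly to some $\pi$, and $X_i\to X_i^\infty$ for $i\le p$. Let $H$ be the corresponding limit function.

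By Lemma C.1, there are real directions $E_i$ for which $z\mapsto H(X_i^\infty+zE_i)$ is not constant on $\mathbb C$. Choose a radius $\varrho>0$ such that none of the derivatives of these $p$ functions vanishes on $|z|=\varrho$.

For $z\in\mathbb C^p$ with $\max_i|z_i|\le\varrho$, let $X(z)$ be obtained from $X$ by adding $z_iE_i$ to $X_i$ for $i\le p$. The modified points have total mass $p/N\to0$, and the weights $w_q$ are summable. Hence

$$
\big\langle\nabla H_{\pi_{X(z)}}(X_i+z_iE_i),E_i\big\rangle\longrightarrow\big\langle\nabla H(X_i^\infty+z_iE_i),E_i\big\rangle
$$

uniformly on the polydisc, where the pairing is bilinear.

For large $N$, the $p$ holomorphic functions on the left therefore have no common zero on the boundary of the polydisc. By the first fact, they have finitely many common zeros inside it. By the second fact, the codimension at $X$ is at least $p$, a contradiction. ∎

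### C.2 Proof of Theorem 6.1

**(i).** Apply Lemma C.2 to a compact neighborhood $\mathcal K'$ of $\mathcal K$, with $p=2r(m+n)$. This defines $N_0$. Let $\mathcal O\subset\mathcal K'$ be an open neighborhood of $\mathcal K$ on which all $\|\nabla\ell_i\|<2R$.

Consider the analytic set of triples $(\theta,\Lambda,Z)$ with $\theta\in\mathcal O$, $\|\Lambda\|=1$, $\max_i\|Z_i\|<R$ and $\partial_Z\langle\Lambda,F\rangle=0$. The pairs $(\theta,\Lambda)$ form a manifold of dimension $p-1$, and each fiber has dimension at most $Nmn-p$. So the set has dimension less than $Nmn$, and its projection to the space of tilts is null. For every tilt outside this projection, $\partial_ZF(\theta,Z)$ is surjective for all $\theta\in\mathcal O$.

The zeros $(\theta,Z)$ of $F$ at which $\partial_ZF$ is surjective form a smooth manifold of dimension $Nmn$. Through each of its points passes a regular curve in the manifold along which $Z$ is constant:

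- If $r\ge2$, take $(Ae^{tS},e^{-tS}B)$ with $S\ne0$ skew-symmetric. This curve consists of zeros because $F$ is equivariant under these rotations.
- If $\beta=\lambda=\lambda'=0$, take $(e^tA,e^{-t}B)$, along which $F$ is constant.

Thus every point of the manifold is critical for the projection to $Z$. By Sard's theorem, the image of this projection is null. Outside the two null sets, $F$ has no zero in $\mathcal O$.

**(ii).** Extend the random draws to all integer times, and let $\bar G_k=\sum_{l\ge0}\mu^lG_{k-l}$. The function $\bar G_k(\cdot)$ is determined by $N$ discounted sample counts and one discounted Gaussian matrix. These form a stationary ergodic sequence. Almost surely, their empirical laws converge weakly to the stationary law, and the Cesàro means of $\|\Omega_{kj}\|$ are bounded. We work on this event, which does not depend on any candidate limit.

Suppose $\theta_k\to\theta\in\mathcal K$. Then

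$$
\big\|M_k^A-\bar G_k(W)B^\top-\bar\lambda A\big\|\to0\quad\text{in Cesàro mean},
$$

and likewise for $M^B_k$. So the empirical laws of the two buffers converge to their stationary laws at $\theta$, which have densities. The map $\mathcal T_\beta$ is bounded and almost everywhere continuous. Hence the update directions converge to $F(\theta)$ in Cesàro mean.

Since $\eta_k$ is nonincreasing with infinite sum, summation by parts gives

$$
(\theta_k-\theta_{k_0})/t_k\to F(\theta).\tag{12}
$$

The left side tends to zero, which contradicts (i).

**(iii).** Almost surely, both update directions are unit vectors whenever $W_k\ne0$. In that case

$$
\|W_{k+1}-W_k\|\ge\eta_k\big|\|A_k\|-\|B_k\|\big|-\eta_k^2 .
$$

Suppose $W_k$ converges to the product of a pair in $\mathcal K$. The smaller of the two norms is bounded, so the inequality gives $\eta_k\|\theta_k\|\to0$. Since $\|A_k\|\|B_k\|$ has a positive limit, both $\eta_k/\|A_k\|$ and $\eta_k/\|B_k\|$ tend to zero.

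It follows that consecutive norms have ratios tending to one. The unit vectors $A_k/\|A_k\|$ and $B_k/\|B_k\|$ converge up to sign and have vanishing increments, so they converge.

The normalized buffers $M^A_k/\|B_k\|$ and $M^B_k/\|A_k\|$ now obey the momentum recursion with coefficient $\mu+o(1)$ and with convergent factors. The argument for (ii) applies to them. It gives (12), where $\theta$ is any factorization of the limit with the limiting directions. Such a $\theta$ is a rescaling of a pair in $\mathcal K$ by a nonzero scalar, so $F(\theta)\ne0$.

Thus $\theta_k/t_k$ has a nonzero limit, and $\eta_k\|\theta_k\|\to0$ implies $\eta_kt_k\to0$. For $\eta_k=\eta k^{-\alpha}$ with $0<\alpha\le\frac12$, we have $\eta_kt_k\asymp k^{1-2\alpha}$, which does not tend to zero. ∎
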